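# When Does Sparsity Survive the Escape from the Origin in Deep ReLU Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

For homogeneous networks with locally Lipschitz gradients, Kumar and Haupt showed that the direction selected by gradient flow near the origin, if non-degenerate, determines how the flow escapes. Neurons that are inactive in this direction stay inactive until the next saddle point. They left ReLU networks open, with experiments suggesting the same behavior.

We show that for ReLU networks the early direction can predict the wrong escape, and that this is not a degenerate event. At every depth $L\ge3$ there are open sets of training data and of initial directions on which the weights first converge in direction to a rank-one KKT point, and then escape using only first-layer neurons that are inactive at that point.

We also prove that sparsity is preserved, at every depth and width, if the early direction is a local maximizer of the neural correlation function and either represents a single neuron or attains more than a $1/(L+1)$ fraction of an explicit upper bound. In the single-neuron case we identify the limiting path.

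## 1 Introduction

A homogeneous network trained from small initialization stays near the origin for a long time. During this time its weights follow the gradient flow of the *Neural Correlation Function* (NCF) and approach, in direction, a Karush-Kuhn-Tucker (KKT) point of the NCF on the sphere. Many neurons usually vanish at this point. The early phase matters because it appears to decide what the network learns first.

Kumar and Haupt (2025b) proved that it does, when the network has locally Lipschitz gradients and the KKT point satisfies a strict second-order condition. Their result has two parts:

- After a shift of time, the trajectory converges to a path that depends only on the KKT point.
- Neurons that vanish at the KKT point vanish along this path, up to the next saddle point.

They observed the second property in ReLU networks and asked for an extension to that case. They also suggested that KKT points failing the second-order condition may be atypical, because gradient methods tend to avoid saddle points.

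Neither hypothesis suits deep ReLU networks. The NCF is not twice differentiable at a sparse point. Copies of a neuron produce continua of KKT points. Whole layers can have zero pre-activation on a sample, so arbitrarily small weights can determine the gates of large neurons.

**Our contributions.** We show that the answer for ReLU networks depends on whether the KKT point is a local maximizer.

- **Preservation at local maximizers.** Theorem 2 proves that inactive neurons stay polynomially small after the escape, for every solution of the non-smooth flow. It covers local maximizers of any rank whose value exceeds a threshold of order $1/L$. For inputs in general position, it also covers all positive single-neuron local maximizers. For the latter, Theorem 4 shows that the limiting path is that of a network of width one.
- **Failure on open sets.** Theorem 7 shows that local maximality cannot be dropped, even for generic data and random initialization. The weights align with a rank-one KKT point, yet the first drop of the loss is produced by first-layer neurons that vanish there. The failure occurs for all sufficiently small initialization scales.

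Our results do not cover higher-rank local maximizers below the threshold. Following the limiting path far from the origin also requires a transversality condition, since the flow need not be unique. The statements about sparsity need no such condition.

### 1.1 Related Works

Early directional convergence was described by Maennel et al. (2018) and developed by Kumar and Haupt (2024, 2025a) and Boursier and Flammarion (2025). Limiting escape paths were constructed for linear networks by Li et al. (2021) and Jacot et al. (2021), and for smooth homogeneous networks by Kumar and Haupt (2025b), the closest work to ours. Preservation of sparsity is also the basis of the Neuron Pursuit algorithm (Kumar and Haupt, 2025c). Rawal and DeWeese (2026) study the first escape for smooth non-homogeneous activations.

For ReLU networks, the descriptions of the dynamics beyond the origin that we know of concern two layers and structured data (Boursier et al., 2022; Chistikov et al., 2023; Town et al., 2026; Li et al., 2026). Bantzis et al. (2026) study the optimal escape directions of deep ReLU networks and leave the later dynamics open. We use their normalization and change of time.

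Several of our tools are standard: the gradient inequality for definable functions (Ji and Telgarsky, 2020; Bolte and Pauwels, 2021), the conservation laws of Du et al. (2018), and sliding solutions (Filippov, 1988). Singling out a trajectory by its rate of approach to the origin is the idea behind strong unstable manifolds, used for linear networks by Jacot et al. (2021).

### 1.2 Organization

Section 2 fixes the setting. Section 3 presents the positive results, and Section 4 the negative one. Section 5 concludes. Proofs not given in the text are in the Appendix.

## 2 Preliminaries and Problem Setup

All norms are Euclidean or Frobenius, and $\hat x=x/\|x\|$. We let $\sigma(z)=\max(z,0)$, with subdifferential $\partial\sigma$. The letters $c,C$ denote positive constants that may change from line to line.

**ReLU networks.** For $L\ge2$ and $w=(W_1,\dots,W_L)$, with $W_l\in\mathbb R^{k_l\times k_{l-1}}$ and $k_L=1$, let
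$$\mathcal H(x;w)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots).$$

**Training setup.** Given data $(x_i,y_i)_{i=1}^n$, the loss is $\mathcal L(w)=\sum_i\ell(\mathcal H(x_i;w),y_i)$. We assume that $\ell$ is bounded below and that its derivative $\ell'$ in the first argument is locally Lipschitz. Put
$$r_i(w)=-\ell'(\mathcal H(x_i;w),y_i),\qquad \tilde y_i=r_i(0).$$

Let $D_i(w)$ be the convex hull of the vectors that backpropagation returns for $\nabla\mathcal H(x_i;w)$ when each vanishing pre-activation is given the slope, or *gate*, $0$ or $1$. By gradient flow we mean any absolutely continuous solution of
$$\dot w\in\sum_i r_i(w)D_i(w).\tag{1}$$
This includes every Clarke subgradient flow. The right side has a closed graph and compact convex values. Hence solutions exist, and locally uniform limits of solutions are solutions (Filippov, 1988).

**The neural correlation function.** Let $\mathcal N_r(w)=\sum_ir_i\mathcal H(x_i;w)$. The NCF is $\mathcal N=\mathcal N_{\tilde y}$, and the *NCF flow* is (1) with $\tilde y$ in place of $r(w)$. KKT points and local maximizers always refer to $\mathcal N$ on the sphere $\|w\|^2=L$. Such a point $w_*$ is *positive* if $N_*:=\mathcal N(w_*)>0$.

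Write $\rho=\|w\|/\sqrt L$ and $\theta=w/\rho$, and change time by $d\tau=\rho^{L-2}dt$. By homogeneity, (1) becomes
$$\rho'=\mathcal N_r(\theta)\rho,\qquad \theta'=G-\mathcal N_r(\theta)\theta,\qquad G\in\sum_ir_iD_i(\theta),\qquad r=\tilde y+O(\rho^L).\tag{2}$$
The stable set $\mathcal S(w_*)$ consists of the points $w_0$ from which every solution of the NCF flow has $\theta\to w_*$.

**Definition 1.** A hidden neuron is *inactive* at $w_*$ if its incoming and outgoing weights vanish there. For any $w$, the vector $w_z$ collects the incoming and outgoing weights of the neurons that are inactive at $w_*$.

We call $w_*$ a *single-neuron point* if
$$W_1=a_1u^\top,\qquad W_l=a_la_{l-1}^\top\quad(2\le l\le L),$$
where $u,a_1,\dots,a_{L-1}$ are unit vectors, each $a_l\ge0$ entrywise, and $a_L=1$. A sample is then *on*, *off* or a *boundary sample* according as $u^\top x_i$ is positive, negative or zero.

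A single-neuron point computes $\sigma(u^\top x)$, possibly with many active neurons in each layer. Early limits that compute a single neuron are the ones usually seen in experiments (Kumar and Haupt, 2025a,c). The case $a_L=-1$ reduces to this one on replacing $\ell(p,y)$ by $\ell(-p,y)$.

## 3 Gradient Flow Dynamics Beyond the Origin

### 3.1 Preservation of Sparsity

Let
$$B=\max_{\|u\|=1}\sum_i|\tilde y_i|\,\sigma(u^\top x_i).$$

**Theorem 2.** *Let $w_*$ be a positive local maximizer satisfying one of the following:*

*(a) $N_*>B/(L+1)$;*

*(b) $w_*$ is a single-neuron point whose boundary inputs are linearly independent.*

*For every sufficiently small $\rho_*>0$ there are $\eta,c,C>0$ with the following property. Every solution of (1) for which $\epsilon:=\rho(0)+\|\theta(0)-w_*\|$ is small enough reaches $\rho=\rho_*$ at a first time $T$, and*
$$\|\theta(t)-w_*\|\le C\big(\epsilon^c+\rho(t)^L\big)\ \text{ on }[0,T],\qquad \mathcal L(w(T))\le\mathcal L(0)-\eta .$$
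*Moreover, for every fixed $\widetilde T>0$ there is $\widetilde C$ such that*
$$\|w_z(t)\|\le\widetilde C\epsilon^c\qquad\text{for all }t\in[0,T+\widetilde T].$$

The maximizer need not be isolated, and nothing is assumed about curvature or uniqueness of the flow. The independence condition in (b) always holds for inputs in general position.

Condition (a) allows any rank. A global maximizer has $N_*\ge A:=\max_{\|u\|=1}|\sum_i\tilde y_i\sigma(u^\top x_i)|$. It therefore satisfies (a) at every depth if the $\tilde y_i$ have one sign. For any data with $A>0$, it satisfies (a) once $L+1>B/A$.

Call $p:\mathbb R\to\mathbb R^{\dim w}$ an *escape path* if it is a locally uniform limit of shifted solutions $w(T+\cdot)$ along which $\epsilon\to0$.

**Corollary 3.** *In the setting of Theorem 2, every escape path solves (1), tends to $0$ in the direction $w_*$ as $t\to-\infty$, and satisfies*
$$\mathcal L(p(0))\le\mathcal L(0)-\eta,\qquad p_z(t)=0\ \text{ for all }t\in\mathbb R.$$
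*If $w_0\in\mathcal S(w_*)$, then any sequence of solutions started at $\delta w_0$, with $\delta\to0$, has a subsequence that converges to an escape path after shifts of time.*

In particular, suppose that this path converges to a saddle point. Then the solutions in the subsequence pass arbitrarily close to it, and all neurons inactive at $w_*$ vanish there.

### 3.2 The Limiting Path

Let $w_*$ be a single-neuron point. Every solution of the width-one problem
$$\dot{\mathsf u}\in\|\mathsf u\|^{L-1}\sum_ir_i\,\partial\sigma(\mathsf u^\top x_i)\,x_i,\qquad r_i=-\ell'\big(\|\mathsf u\|^{L-1}\sigma(\mathsf u^\top x_i),y_i\big),\tag{3}$$
gives a solution of (1) through $W_1=a_1\mathsf u^\top$ and $W_l=\|\mathsf u\|a_la_{l-1}^\top$. We call it a *width-one solution*.

At a given time, let $I=\{i:\mathsf u^\top x_i=0\}$ and $V_0=\sum_{\mathsf u^\top x_i>0}r_ix_i$. The time is *regular* if
$$V\in V_0+\sum_{i\in I}\tilde y_i\,\partial\sigma(V^\top x_i)\,x_i\tag{4}$$
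has exactly one solution $V$, and $V^\top x_i\ne0$ for all $i\in I$ with $\tilde y_i>0$. This is automatic if $I$ contains no sample with $\tilde y_i>0$, since (4) then describes the maximizer of a strictly concave function. Otherwise it asks that the hyperplanes of those samples be crossed transversally.

**Theorem 4.** *Assume case (b) of Theorem 2, with all $\tilde y_i\ne0$. There is a width-one solution $q$ such that every escape path equals $q$ on $(-\infty,0]$. If all times in $[0,\widetilde T)$ are regular for $q$, then every escape path equals $q$ on $(-\infty,\widetilde T]$.*

For $w_0\in\mathcal S(w_*)$, the whole family of shifted trajectories therefore converges to $q$ on this interval as $\delta\to0$.

### 3.3 Proof Outline of Theorem 2

The proof compares two rates. The first lemma places the inactive weights within about $\rho^{L+1}$ of zero.

**Lemma 5.** *Let $w_*$ be any positive local maximizer. There are $\kappa\in[\frac12,1)$ and $C$ such that, for small $\rho_*$ and then small $\epsilon$, the solution reaches $\rho=\rho_*$. Until then $\mathcal N_r(\theta)\in[N_*/2,2N_*]$ and*
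$$\|\theta(\tau)-w_*\|+\int_0^\tau\|\theta'\|\le C\big(\epsilon^{1-\kappa}+\rho(\tau)^L\big).$$

The second lemma shows that they cannot grow that fast. Let $n_z^2$ be the sum, over inactive neurons, of the squared norms of the incoming and outgoing weights. Then $\|w_z\|\le n_z\le\sqrt2\|w_z\|$. Put
$$\varpi=\|\theta-w_*\|+\|\theta'\|+\rho^L.$$

**Lemma 6.** *Let $K=B$ in case (a) and $K=N_*$ in case (b). While $\rho$ and $\|\theta-w_*\|$ are small, $n_z'\le(K+C\varpi)n_z$ almost everywhere.*

**Proof of Theorem 2.** Lemma 5 gives the bound on $\theta$. The bound on the loss follows from $\mathcal L(w)=\mathcal L(0)-\rho^L\mathcal N(\theta)+O(\rho^{2L})$.

Define $\rho_1$ by $\rho_1^L=\epsilon^{1-\kappa}$, so that $\rho(0)\le\rho_1$. While $\rho\le\rho_1$,
$$n_z\le C\rho\|\theta-w_*\|\le C\rho_1^{L+1}.$$
While $\rho_1\le\rho\le\rho_*$, we have $\|\theta-w_*\|\le C\rho^L$, and $\rho$ grows exponentially in $\tau$. Hence $\int\varpi\,d\tau\le C$ over this interval. Since $\rho'/\rho=N_*+O(\varpi)$, Lemma 6 gives
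$$n_z\le C\rho_1^{L+1}(\rho_*/\rho_1)^{K/N_*}.$$
In both cases $K/N_*<L+1$, so the right side is a positive power of $\epsilon$. Lemma 8(iii) extends the bound to $[T,T+\widetilde T]$. ∎

## 4 Failure of Sparsity Preservation on Open Sets

In smooth problems, strict saddles attract only a null set of initializations (Lee et al., 2016). One might therefore hope to remove local maximality from Theorem 2 by discarding a null set of data and initial directions. The next theorem rules this out.

**Theorem 7.** *Let $L\ge3$, $k_1\ge5$, $k_2\ge2$ and $\ell(p,y)=\frac12(p-y)^2$. There is a nonempty open set of training sets, with eight samples in $\mathbb R^6$, and for each of them a nonempty open set of initial directions $w_0$, such that the following holds.*

*(i) The NCF flow from $w_0$ is unique. It converges in direction to a positive single-neuron KKT point $w_*$ that has no boundary samples. Neuron $5$ is the only active neuron in the first layer of $w_*$.*

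*Moreover, there is $\eta>0$ such that, for all small $\delta$, every solution $w_\delta$ of (1) started at $\delta w_0$ has times $T^1_\delta<T^2_\delta$ with these properties.*

*(ii) At time $T^1_\delta$, we have $\rho\to0$ and $\theta\to w_*$ as $\delta\to0$.*

*(iii) $\mathcal L(w_\delta(T^2_\delta))\le\mathcal L(0)-\eta$ and $\|(w_\delta)_z(T_\delta^2)\|\ge\eta$. For every fixed $\widetilde T$, the incoming and outgoing weights of neuron $5$ are $O(\delta^{1/(2L)})$ on all of $[0,T^2_\delta+\widetilde T]$.*

By Lemma 8(iii), the flow started at $\delta w_*$ uses no first-layer neuron other than neuron $5$. Thus the escapes from $\delta w_0$ and from $\delta w_*$ use disjoint sets of first-layer neurons, although $w_0\in\mathcal S(w_*)$. Under Gaussian initialization this has positive probability, independent of the scale.

### 4.1 Proof Outline of Theorem 7

The training sets are those near the following one, where $\gamma>0$ is small.

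| $i$ | $x_i$ | $y_i$ |
|---|---|---|
| 1 | $(1,2,0,1,0,0)$ | $-2\gamma$ |
| 2 | $(1,1,0,0,0,0)$ | $-2\gamma$ |
| 3 | $(1,0,1,0,0,0)$ | $-2\gamma$ |
| 4 | $(3,3,1,0,1,0)$ | $\gamma$ |
| 5 | $(100,0,0,0,0,0)$ | $L$ |
| 6 | $(-1,20,-1,0,0,0)$ | $L$ |
| 7 | $(-1,-1,20,0,0,0)$ | $L$ |
| 8 | $\frac12(-1,-1,-1,0,0,1)$ | $1$ |

First-layer neuron $j$ responds to the samples in $I_j$, where
$$I_4=\{1,\dots,5\},\quad I_2=I_4\cup\{6\},\quad I_3=I_4\cup\{7\},\quad I_1=I_4\cup\{6,7\},\quad I_5=\{8\}.$$
It aligns with $G_j=\sum_{i\in I_j}y_ix_i$. For *every* choice of data,
$$G_1-G_2-G_3+G_4=0.\tag{5}$$
This identity is what makes the example stable under perturbation.

The second layer has a light neuron, which responds to all samples, and a heavy one, which we call the *switch*. At first neurons $1,\dots,4$ are driven essentially only through the light neuron. They grow more slowly than neuron $5$, and their relative size tends to zero.

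Samples $1,2,3$ hold the switch at a kink. This forces it to combine neurons $1,\dots,4$ with the coefficients in (5). Its pre-activation on sample $5$ then cancels to leading order, and a small remainder decides the gate.

Under the NCF flow this remainder stays negative. Under training, the residuals drift. The four neurons grow at different rates, so they follow the drift with different delays, and the delays do not cancel in (5). The remainder changes sign while the weights are still polynomially small in $\delta$. The switch then opens, the growth rates of the four neurons increase more than a hundredfold, and they escape before neuron $5$ can. Appendix C gives the full proof.

## 5 Conclusion and Future Directions

In deep ReLU networks, the limit of the NCF flow does not by itself determine the first feature learned, even for generic data. It does determine which neurons stay inactive when it is a local maximizer of one of the two types in Theorem 2.

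Three questions remain. The first is whether the threshold in (a) is needed for generic data. The second is whether all times in Theorem 4 are regular for almost every data set. The third is whether the failure in Theorem 7 becomes rare as the width grows.

---

**Organization of the Appendix.** Appendix A collects general lemmata. Appendices B and C contain the proofs omitted from Sections 3 and 4.

## Appendix A. Key Lemmata

Let $h_i^l$ be the activation vector of layer $l$ on sample $i$, with $h_i^0=x_i$. Let $b_i^l$ be the backpropagated derivative of the output with respect to the pre-activations of layer $l$, averaged over the gates used by the solution.

**Lemma 8.**

*(i) Along any absolutely continuous curve, for almost every $t$, $\frac d{dt}\mathcal H(x_i;w)=\langle g,\dot w\rangle$ for all $g\in D_i(w)$.*

*(ii) Along (1), the incoming and outgoing weights of a neuron in layer $l$ satisfy*
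$$\tfrac12\tfrac d{dt}\|w^{\rm in}\|^2=\tfrac12\tfrac d{dt}\|w^{\rm out}\|^2=\sum_ir_i\,\langle w^{\rm out},b_i^{l+1}\rangle\,\sigma(\langle w^{\rm in},h_i^{l-1}\rangle).\tag{6}$$

*(iii) Solutions starting in a bounded set are uniformly bounded on $[0,\widetilde T]$. On this interval, the norm of $(w^{\rm in},w^{\rm out})$ changes by at most a constant factor.*

**Proof.** At almost every time, each vanishing pre-activation has zero derivative. The choice of gates then does not affect the chain rule, which gives (i). Part (ii) follows from $sz=\sigma(z)$ for $s\in\partial\sigma(z)$.

By (i), $\frac d{dt}\mathcal L=-\|\dot w\|^2$. Since $\mathcal L$ is bounded below, $\|w(t)-w(0)\|\le C\sqrt t$. The right side of (6) is then at most $C\|w^{\rm in}\|\|w^{\rm out}\|$ in absolute value, and Grönwall's inequality gives (iii). ∎

**Lemma 9.** *Let $f$ and $c_k\ge0$ be Lipschitz and $z_k$ smooth on a bounded convex set. Any two solutions of*
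$$\dot w=f(w)-\sum_kc_k(w)s_k\nabla z_k(w),\qquad s_k\in\partial\sigma(z_k(w)),$$
*satisfy $\langle\dot w-\dot{\bar w},w-\bar w\rangle\le C\|w-\bar w\|^2$. In particular, solutions are unique forward in time.*

**Proof.** Up to $O(\|w-\bar w\|^2)$, the inner product equals $-\sum_kc_k(w)(s_k-\bar s_k)(z_k(w)-z_k(\bar w))$. This is non-positive because $\partial\sigma$ is monotone. ∎

**Lemma 10.** *Let $w_*$ be a local maximizer and $E=N_*-\mathcal N$. There is $\kappa\in[\frac12,1)$ such that $\|g\|\ge cE(\theta)^\kappa$ for all $\theta$ on the sphere near $w_*$ and all $g\in\sum_i\tilde y_iD_i(\theta)-\mathcal N(\theta)\theta$.*

**Proof.** This is the usual argument; see Bochnak et al. (1998) for the semialgebraic facts. Fix a closed cap around $w_*$ on which $E\ge0$. We may assume $E\not\equiv0$ there. For small $e>0$, choose semialgebraically a pair $(\theta(e),g(e))$ minimizing $\|g\|$ over the part of the cap where $E=e$.

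The curve $\theta(e)$ is bounded, so its Puiseux expansion gives $\|d\theta/de\|\le Ce^{-\kappa}$ for some $\kappa<1$. We may enlarge $\kappa$ to be at least $\frac12$. By Lemma 8(i), $|\langle g(e),d\theta/de\rangle|=1$ for almost all small $e$, and hence for all small $e$ by semialgebraicity. ∎

## Appendix B. Proofs Omitted from Section 3

**Proof of Lemma 5.** Work on the maximal interval on which $\rho\le\rho_*$ and $\theta$ lies in a small fixed cap around $w_*$. There $\mathcal N_r\in[N_*/2,2N_*]$. So $e:=\rho^L$ grows exponentially, and $\int_0^\tau e^a\le C_ae(\tau)^a$ for every $a>0$.

By (2), $\theta'=g+O(e)$ with $g$ as in Lemma 10. By Lemma 8(i),
$$E'=-\langle g,\theta'\rangle\le-\tfrac12\|g\|^2+Ce^2.\tag{7}$$
Let $F=E+e^2$. Then $e^{2\kappa}\le F^\kappa\le C(\|g\|+e^{2\kappa})$, and therefore
$$(F^{1-\kappa})'\le-\frac{c\|g\|^2}{\|g\|+e^{2\kappa}}+Ce^{2-2\kappa}\le-c\|\theta'\|+Ce^{2-2\kappa}.$$
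The last step uses $x^2/(x+y)\ge x-y$ and $2-2\kappa\le1\le2\kappa$. Since $F(0)\le C\epsilon$,
$$\int_0^\tau\|\theta'\|\le C\big(\epsilon^{1-\kappa}+e(\tau)^{2-2\kappa}\big).$$
Thus $\theta$ cannot leave the cap if $\rho_*$ and $\epsilon$ are small, and $\rho$ reaches $\rho_*$.

Up to the time $\tau_0$ at which $e^2=\epsilon$, the length of $\theta$ is at most $C\epsilon^{1-\kappa}$. For $\tau\ge\tau_0$, (7) and $E\ge0$ give $\int_0^\tau\|\theta'\|^2\le Ce(\tau)^2$. The length over $[\tau-1,\tau]\cap[\tau_0,\infty)$ is therefore at most $Ce(\tau)$. Summing this geometric bound over unit intervals completes the proof. ∎

**Proof of Lemma 6.** All weights in this proof are those of $\theta$. By (6), it suffices to show
$$\sum_{\text{inactive}}\sum_ir_i\langle w^{\rm out},b_i^{l+1}\rangle\sigma(\langle w^{\rm in},h_i^{l-1}\rangle)\le(K+C\varpi)\sum_{\text{inactive}}\frac{\|w^{\rm in}\|^2+\|w^{\rm out}\|^2}2.\tag{8}$$
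We may replace $r$ by $\tilde y$, since the error is absorbed in $C\varpi$.

**Case (a).** Rescaling the layers by factors with product one does not change $\mathcal N$. Local maximality therefore forces every layer of $w_*$ to have norm one. Hence $\|W_l\|$ and $\|b_i^l\|$ are at most $1+C\varpi$.

Let $Q^l=\sum_i|\tilde y_i|h_i^l$. The definition of $B$ gives $\|Q^1\|\le B\|W_1\|$. For $h\ge0$ we have $\sigma(\langle a,h\rangle)\le\langle\sigma(a),h\rangle$. So for $l\ge1$,
$$\sum_i|\tilde y_i|\sigma(\langle a,h_i^l\rangle)\le\|a\|\|Q^l\|,\qquad\|Q^{l+1}\|\le\|W_{l+1}\|\|Q^l\|.$$
Each neuron thus contributes at most $(B+C\varpi)\|w^{\rm in}\|\|w^{\rm out}\|$ to (8), as required.

**Case (b), layers $l\ge2$.** Here $h_i^{l-1}=\sigma(u^\top x_i)a_{l-1}+O(\varpi)$. If sample $i$ is on, all active gates are open, so $b_i^{l+1}=a_{l+1}+O(\varpi)$. An inactive neuron therefore contributes
$$N_*\langle w^{\rm out},a_{l+1}\rangle\sigma(\langle w^{\rm in},a_{l-1}\rangle)+O(\varpi)\|w^{\rm in}\|\|w^{\rm out}\|,$$
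which is within the required bound.

**Case (b), first layer.** We express the left side of (8) through values of $\mathcal N$ near $w_*$, and then use local maximality.

Let $u_j$ be the rows of $W_1$ and $c_j$ the columns of $W_2$. Put
$$m=\tfrac12\sum_{j\text{ inactive}}(\|u_j\|^2+\|c_j\|^2),\quad d_i=\sum_{j\text{ inactive}}c_j\sigma(u_j^\top x_i),\quad\zeta_i=\sum_{j\text{ active}}a_{1j}\sigma(u_j^\top x_i).$$
Then $d_i=O(m)$, and the second-layer pre-activation is $z_i=\zeta_i(a_2+O(\|\theta-w_*\|))+d_i$. With $b_i=b_i^2$, we must bound $\sum_i\tilde y_i\langle b_i,d_i\rangle$.

Let $\Phi$ be the map from second-layer pre-activations to the output at $w_*$. It is positively homogeneous, and equals $\langle a_2,\cdot\rangle$ on a cone around $a_2$. Euler's identity gives
$$\langle b_i,z_i\rangle=\Phi(z_i)+O(\varpi\|z_i\|).$$
If $z_i\ne0$ lies in a small fixed cone around $a_2$, then also $b_i=a_2+O(\varpi)$. Up to $O(\varpi m)$, it follows that $\langle b_i,d_i\rangle$ equals $\langle a_2,d_i\rangle$ for samples that are on, and $\Phi(d_i)$ for samples that are off.

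For boundary samples we use the equation of motion. Let $G_+=\sum_{\rm on}\tilde y_ix_i$, and write its projection onto the span of the boundary inputs as $-\sum_{\rm bd}\lambda_ix_i$. For active $j$, project the equation for $u_j'$ in (2) onto this span, which is orthogonal to $u$. Linear independence gives
$$\tilde y_i(b_i^1)_j=a_{1j}\lambda_i+O(\varpi).$$
If $u_j^\top x_i>0$, then $(b_i^1)_j=\langle b_i,c_j\rangle$. Multiplying by $\sigma(u_j^\top x_i)$ and summing over active $j$ yields
$$\tilde y_i\langle b_i,z_i-d_i\rangle=(\lambda_i+O(\varpi))\zeta_i.\tag{9}$$

Fix a large constant $M$ and let $\bar\zeta_i=\min(\zeta_i,Mm)$. We claim that
$$\tilde y_i\langle b_i,d_i\rangle=\tilde y_i\Phi(\bar\zeta_ia_2+d_i)-\lambda_i\bar\zeta_i+O(\varpi m).\tag{10}$$
If $\zeta_i\le Mm$, this follows from (9) and Euler's identity. If $\zeta_i>Mm$, then $b_i=a_2+O(\varpi)$, so (9) gives $\lambda_i=\tilde y_i+O(\varpi)$. In this case also $\Phi(\bar\zeta_ia_2+d_i)=\bar\zeta_i+\langle a_2,d_i\rangle$, and (10) follows again.

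We have shown that $\sum_i\tilde y_i\langle b_i,d_i\rangle=R+O(\varpi m)$, where
$$R=\sum_{\rm on}\tilde y_i\langle a_2,d_i\rangle+\sum_{\rm off}\tilde y_i\Phi(d_i)+\sum_{\rm bd}\big(\tilde y_i\Phi(\bar\zeta_ia_2+d_i)-\lambda_i\bar\zeta_i\big).$$

Choose $\chi$ in the span of the boundary inputs with $\chi^\top x_i=\bar\zeta_i$ for each of them. Modify $w_*$ by replacing $u$ with $u+t^2\chi$, and by giving each inactive first-layer neuron the weights $(tu_j,tc_j)$. For small $t>0$, the new point has NCF value $N_*+t^2R$ and squared norm $L+2t^2m+O(t^4)$. Local maximality gives
$$N_*+t^2R\le N_*\big(1+2t^2m/L+O(t^4)\big)^{L/2}.$$
Hence $R\le N_*m$, which proves (8). ∎

**Proof of Corollary 3.** Since $|\dot\rho|\le C\rho^{L-1}$ near the origin, $T\to\infty$ as $\epsilon\to0$. By Lemma 8(iii) and the Arzelà–Ascoli theorem, the shifted solutions are precompact. The bounds of Theorem 2 pass to the limit. So does $c\rho^{L-1}\le\dot\rho\le C\rho^{L-1}$ for $t\le0$, which shows that $p(t)\ne0$ and $p(t)\to0$ as $t\to-\infty$.

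Now let $w_\delta$ start at $\delta w_0$. In the time $\tau$, a subsequence of $w_\delta/\delta$ converges locally uniformly to a solution of the NCF flow, whose direction tends to $w_*$. A diagonal choice of times gives $\rho+\|\theta-w_*\|\to0$. Apply the first part from those times. ∎

**Proof of Theorem 4.** Width-one solutions started at $\delta w_*$ have a subsequential limit $q$. It is both a width-one solution and an escape path. By Corollary 3 we may delete the inactive neurons. By Lemma 5, every escape path satisfies $\|\theta-w_*\|\le C\rho^L$ for $t\le0$, and $\int\varpi\,d\tau<\infty$ over this range.

*Uniqueness for $t\le0$.* Every boundary sample has $\tilde y_i<0$. To see this, take $\chi\perp u$ with $\chi^\top x_i=1$ and with $\chi$ orthogonal to the other boundary inputs. The two points obtained by replacing $u$ with $u\pm t\chi$ have NCF values summing to $2N_*+t\tilde y_i$. By local maximality the sum is at most $2N_*+O(t^2)$.

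Near $w_*$, all entries of $W_2,\dots,W_L$ are positive. Thus
$$\mathcal H(x;\theta)=\sum_j\pi_j\sigma(u_j^\top x),\qquad\pi=W_L\cdots W_2>0.$$
The vector $G$ in (2) is then the gradient at $\theta$ of the polynomial $F=\sum_j\pi_ju_j^\top M_j$, where the vectors
$$M_j=\sum_ir_is_{ji}x_i,\qquad s_{ji}\in\partial\sigma(u_j^\top x_i),$$
are held fixed. Since $r_i<0$ on boundary samples, $\mathcal N_r\le F$ near $w_*$, with equality at $\theta$.

The equation for $u_j'$ gives $M_j=N_*u+O(\varpi)$. The Hessian of $N_*W_L\cdots W_1u$ at $w_*$, evaluated in a direction $\Delta$, is at most
$$N_*\sum_{l\ne l'}\|\Delta_l\|\|\Delta_{l'}\|\le(L-1)N_*\|\Delta\|^2.$$

Compare two escape paths at the same value of $\rho$, and put $\Delta=\theta-\bar\theta$. Taylor expansion of $F$ gives
$$\mathcal N_r(\bar\theta)\le\mathcal N_r(\theta)-\langle G,\Delta\rangle+\tfrac12\big((L-1)N_*+C(\varpi+\bar\varpi)\big)\|\Delta\|^2.$$
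Add the same inequality with the two paths exchanged. Use $\|r-\bar r\|\le C\rho^L\|\Delta\|$ and $\langle\theta,\Delta\rangle=-\langle\bar\theta,\Delta\rangle=\frac12\|\Delta\|^2$. This gives
$$\langle\theta'-\bar\theta',\Delta\rangle\le\big((L-2)N_*+C(\varpi+\bar\varpi)\big)\|\Delta\|^2.$$
Now $d\theta/d\log\rho=\theta'/\mathcal N_r(\theta)$, and the denominators for the two paths differ by $O(\|\Delta\|)$. Hence
$$\frac{d\|\Delta\|}{d\log\rho}\le\big(L-2+C(\varpi+\bar\varpi)\big)\|\Delta\|.$$
For $\rho_1<\rho\le\rho_*$ it follows that $\|\Delta(\rho)\|\le C\rho_1^L(\rho/\rho_1)^{L-2}$. Letting $\rho_1\to0$ gives $\Delta=0$. Both radii then solve the same scalar equation with positive right side and equal $\rho_*$ at $t=0$. So the paths coincide for $t\le0$.

*Continuation.* Suppose that $p(t_0)=q(t_0)$ at a regular time. The representation of $\mathcal H$ above holds near this point. As $h\downarrow0$, the functions $(u_j(t_0+ht)-u_j(t_0))/(h\pi_j(t_0))$ are precompact, and every limit solves
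$$\dot U\in V_0+\sum_{i\in I}\tilde y_i\partial\sigma(U^\top x_i)x_i,\qquad U(0)=0.$$

For any such solution, homogeneity and the chain rule give $\frac{d^2}{dt^2}\frac12\|U\|^2=\|\dot U\|^2$. Therefore $\|U\|$ is convex, and it is linear only if $U$ is linear. Subsequential limits of $U(ht)/h$, as $h\to0$ or $h\to\infty$, are solutions with linear norm. By (4) they all equal $tV$. The slopes of $\|U\|$ at $0$ and at $\infty$ thus agree, which forces $U=tV$.

Consequently, just after $t_0$, each $u_j^\top x_i$ with $i\in I$ and $\tilde y_i>0$ has the sign of $V^\top x_i$, along both $p$ and $q$. With these gates fixed, Lemma 9 applies, so $p=q$ just after $t_0$. Since the set where $p=q$ is closed, the claim follows. ∎

## Appendix C. Proof Omitted from Section 4

### C.1 The Open Set of Data

Fix the positive unit vector $\bar v\in\mathbb R^2$ with $\bar v_1=0.009/L$. Let $\varsigma=(1,-1,-1,1)$, so that (5) reads $\sum_{j\le4}\varsigma_jG_j=0$.

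Let $P$ be the orthogonal projection onto $\{G_1,G_2,G_3\}^\perp$. It annihilates $G_4$, $x_6$ and $x_7$. Let $X=[x_1,x_2,x_3]$. If $X^\top[G_1,G_2,G_3]$ is invertible, then for $i=4,5$ there is a unique $n_i\in x_i+\operatorname{range}X$ orthogonal to $G_1,G_2,G_3$. Write $n_4=x_4-X\kappa$, where now $\kappa\in\mathbb R^3$.

Define the rates
$$\lambda=\|G_5\|,\quad\mu_j=\bar v_1\|G_j\|\ (j\le4),\quad\nu=\bar v_2y_4\|n_4\|,\quad\varphi=(L-2)\lambda+2\mu_1,\quad\Omega=\varphi+\mu_4,$$
and the quantities
$$m=\sum_{i\le5}(\hat G_1^\top x_i)Px_i,\qquad D=-\frac1{\|G_4\|}\sum_{j\le4}\frac{\varsigma_j\mu_j}{\mu_j+\varphi},\qquad\zeta^\Omega=D\Big(m+\frac{\nu^2\,\hat n_4^\top m}{\Omega^2-\nu^2}\,\hat n_4\Big).$$

We use only the following open conditions.

- **(D1)** $G_j^\top x_i$ is positive for $i\in I_j$ and negative otherwise. The labels $y_1,y_2,y_3$ are negative and the others positive. Also $x_6^\top x_7<0$, and $\sum_{i\in\{1,2,3,5\}}y_iG_j^\top x_i>0$ for $j\le4$.
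- **(D2)** $X^\top[G_1,G_2,G_3]$ is invertible, and $0<\kappa_ky_4<-y_k$ for $k\le3$.
- **(D3)** $\lambda>\mu_1>\mu_j>\mu_4>\nu$ for $j=2,3$, and
$$\lambda\Big(\frac L{\Omega-\nu}+\frac3{2\|G_1\|}\Big)<1-\frac1{2L}.$$
- **(D4)** $n_4^\top n_5<0$, $\ n_4^\top\zeta^\Omega>0$ and $n_5^\top\zeta^\Omega>0$.

To verify them for the table in Section 4.1, first set $\gamma=0$. The vectors $G_1,\dots,G_4$ are then supported on the first three coordinates, where they equal
$$L(98,19,19),\quad L(99,20,-1),\quad L(99,-1,20),\quad L(100,0,0).$$
Their squared norms are $L^2$ times $10326$, $10202$, $10202$ and $10000$. The inner product conditions in (D1) and the invertibility in (D2) follow by inspection. With $e_i$ the coordinate vectors,
$$\kappa=(1,1,1),\qquad n_4=e_5-e_4,\qquad n_5=100e_4,\qquad m=\frac{136e_4+370e_5}{\sqrt{10326}}.$$

The rates are $\lambda=1$, $\mu_1=0.9145\ldots$, $\mu_2=\mu_3=0.9090\ldots$, $\mu_4=0.9$, $\nu=0$ and $\Omega=L+0.729\ldots$. For $L\ge3$, the left side of the last inequality in (D3) is at most $1-0.57/L$.

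The function $t\mapsto\sqrt t/(\sqrt t+\varphi)$ is increasing and concave, and $\mu_1^2+\mu_4^2<2\mu_2^2$. Hence $D>0$, and (D4) follows.

By continuity these strict inequalities persist for small $\gamma>0$. The remaining conditions, on $y_1,\dots,y_4$, then hold as well. From now on, fix any data satisfying (D1)–(D4).

### C.2 The Equations of Motion

We use five neurons in the first layer, two in the second, and one in each later layer. Other first-layer neurons are initialized near the direction $(-1,-1,-1,0,0,-4)$, which has negative inner product with all eight inputs of the table and hence with nearby inputs. Other neurons in later layers are given negative incoming weights. In all the regimes below, these extra neurons have negative pre-activations on every sample. Their weights never move and do not affect the rest, so we omit them.

Let $u_j$ be the rows of $W_1$ and $c_j=(\alpha_j,\beta_j)$ the columns of $W_2$. Let $v=W_3^\top\in\mathbb R^2$, and let $\Lambda$ be the product of the positive scalars $W_4,\dots,W_L$, with $\Lambda=1$ if $L=3$. The switch is the neuron with incoming weights $\beta_j$. Its pre-activation on a sample $i\le5$ is
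$$z_i=\omega^\top x_i,\qquad\omega=\sum_{j\le4}\beta_ju_j.$$
In this appendix, primes denote derivatives in the time $s$ given by $ds=\Lambda\|v\|\,dt$. Put $G_j^r=\sum_{i\in I_j}r_ix_i$.

The *closed pattern* is the following set of strict sign conditions:

- First-layer neuron $j$ has positive pre-activation on $I_j$ and negative pre-activation elsewhere.
- The light neuron has positive pre-activation on all samples.
- The switch has positive pre-activation on samples $4,8$ and negative pre-activation on samples $5,6,7$.

Nothing is required of $z=(z_1,z_2,z_3)$. In this pattern, for $j\le4$,
$$u_j'=\hat v_1\alpha_jG_j^r+\hat v_2\beta_j\Gamma,\qquad\alpha_j'=\hat v_1\langle G_j^r,u_j\rangle,\qquad\beta_j'=\hat v_2\langle\Gamma,u_j\rangle,\tag{11}$$
where $\Gamma=r_4x_4+XF$ and $F_k\in r_k\partial\sigma(z_k)$.

Let $R_j=u_j/\alpha_j$ for $j\le4$, and $R_5=u_5/\|v\|$. Call a state *$\epsilon$-ordered* if $\alpha_j,\beta_4>0$ and all of the following are at most $\epsilon$:
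$$\|R_j-\hat G_j\|,\qquad\|\hat v-\bar v\|,\qquad\frac{\|c_5-v\|}{\|v\|},\qquad\Big|\frac{W_l}{\|v\|}-1\Big|\quad(l\ge4),\tag{12}$$
$$\frac{\alpha_1}{\|v\|},\quad\frac{\alpha_2}{\alpha_1},\quad\frac{\alpha_3}{\alpha_1},\quad\frac{\alpha_4}{\alpha_2},\quad\frac{\alpha_4}{\alpha_3},\quad\frac{\beta_4}{\alpha_4},\quad\|v\|.\tag{13}$$
We choose $\epsilon$ small, then $\epsilon_0\ll\epsilon$, then the initial directions, and finally $\delta$. Constants in $O(\epsilon)$, $O(\sqrt\epsilon)$ and $O(\epsilon_0)$ depend only on the data and $L$.

### C.3 The Switch Is Held at a Kink

Consider an $\epsilon$-ordered state in the closed pattern with $z=0$. Put $k_j=\beta_j/\beta_4$ for $j\le4$; the layer widths play no further role. The equation $z=0$ reads $\sum_{j\le4}k_j\alpha_jX^\top R_j=0$. By (D2), it determines $k_j\alpha_j/\alpha_4$ as a smooth function of $R_1,\dots,R_4$. By (5),
$$k_j=\frac{\alpha_4}{\alpha_j}\Big(\varsigma_j\frac{\|G_j\|}{\|G_4\|}+O(\epsilon)\Big).\tag{14}$$

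The pre-activation of the switch on sample $6$ is therefore
$$\frac{\beta_4\alpha_4}{\|G_4\|}\big(\langle G_1-G_2,x_6\rangle+O(\epsilon)\big)=\frac{\beta_4\alpha_4}{\|G_4\|}\big(y_7x_7^\top x_6+O(\epsilon)\big)<0,$$
and the same argument applies to sample $7$. So all signs in the closed pattern, except those of $z_4$ and $z_5$, are consequences of being $\epsilon$-ordered with $z=0$.

Let $M=\sum_{j\le4}(u_ju_j^\top+\beta_j^2\,\mathrm{Id})$. By (11),
$$z'=\hat v_2X^\top M\Gamma+\hat v_1\sum_{j\le4}\alpha_j\beta_jX^\top G_j^r=:\mathsf A(F-F^*),\qquad\mathsf A=\hat v_2X^\top MX,$$
where $F^*$ is a continuous function of the state. We have $\mathsf A\succeq c\min_{j\le3}\alpha_j^2\,\mathrm{Id}$.

Choose $\tilde\kappa=\kappa+O(\epsilon)$ so that $x_4-X\tilde\kappa$ is orthogonal to $u_1,u_2,u_3$. For $F=-r_4\tilde\kappa$, the formula above and (14) give $z'=O(\alpha_4^2)$. Hence
$$F^*=-y_4\kappa+O(\epsilon).$$
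By (D2), each $F_k^*$ lies strictly between $r_k$ and $0$. Near the given state it follows that
$$(z^\top\mathsf A^{-1}z)'=2z^\top(F-F^*)+O(\|z\|^2)\le-c\|z\|.$$
Thus every solution on $\{z=0\}$ stays there, with $F=F^*$ and
$$\Gamma=y_4n_4+O(\epsilon).\tag{15}$$
It then solves a smooth differential equation. Moreover, solutions starting sufficiently near the state reach $\{z=0\}$ in an arbitrarily short time. They are unique by Lemma 9.

The remaining equations are
$$u_5'=\langle\hat v,c_5\rangle G_5^r,\qquad c_5'=\langle G_5^r,R_5\rangle v,\qquad v'=\langle G_5^r,R_5\rangle c_5+O(\alpha_1^2/\|v\|),\tag{16}$$
and $W_l^2-\|v\|^2$ is conserved for $l\ge4$. From (11) and (16),
$$\frac{\alpha_j'}{\alpha_j}=\mu_j+O(\epsilon)\quad(j\le4),\qquad\frac{v_1'}{v_1},\ \frac{\|v\|'}{\|v\|},\ \frac{W_l'}{W_l}=\lambda+O(\epsilon),\tag{17}$$
$$R_j'=\varrho_j\big(G_j-\langle G_j,R_j\rangle R_j\big)+O\Big(\|r-y\|+\frac{\beta_4}{\alpha_4}+\frac{\alpha_1^2}{\|v\|^2}\Big).\tag{18}$$
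Here $\varrho_j=\hat v_1$ for $j\le4$, and $\varrho_5=\langle\hat v,c_5\rangle/\|v\|$. The leading field in (18) vanishes at $\hat G_j$, with derivative $-\varrho_j\|G_j\|(\mathrm{Id}+\hat G_j\hat G_j^\top)$. So it contracts toward $\hat G_j$ at a rate bounded below.

### C.4 The Remainder

Put
$$\xi_j=k_jPu_j\ \ (j\le4),\qquad\zeta=\sum_{j\le4}\xi_j,\qquad\Psi=\Lambda v_1\alpha_1^2\alpha_4.$$
Since $\omega\perp x_1,x_2,x_3$ and $Pn_i=n_i$,
$$z_i=\beta_4\,n_i^\top\zeta\qquad(i=4,5).\tag{19}$$

For $i\le5$, the output is $\mathcal H(x_i;w)=\Lambda v_1\alpha_1^2(\hat G_1^\top x_i+O(\epsilon))$. Since $P$ annihilates $G_j$, $x_6$ and $x_7$,
$$PG_j^r=-\Lambda v_1\alpha_1^2\,(m+O(\epsilon))\qquad(j\le4).$$
By (18), $R_j'=O(\epsilon)$. As $k_j\alpha_j/\alpha_4$ is a smooth nonvanishing function of the $R_j$, (17) gives $k_j'/k_j=\mu_4-\mu_j+O(\epsilon)$. Also $k_4=1$ and $k_j=O(\epsilon)$ for $j\le3$. Finally, (11) and (19) give
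$$\sum_{j\le4}\beta_j\beta_j'=\hat v_2r_4\beta_4\,n_4^\top\zeta.$$

Combining these facts with (11), (14) and (15), the vector $Z=(\xi_1,\dots,\xi_4,\beta_4,\Psi)$ satisfies $Z'=JZ+O(\epsilon\|Z\|)$. Here $J$ is the constant matrix of the system
$$\begin{aligned}\xi_j'&=(\mu_4-\mu_j)\xi_j-\frac{\varsigma_j\mu_j}{\|G_4\|}\Psi m+\mathbf 1_{j=4}\,\nu\beta_4\hat n_4,\\ \beta_4'&=\nu\,\hat n_4^\top\zeta,\\ \Psi'&=\Omega\Psi.\end{aligned}$$

The eigenvalues of $J$ are $\Omega$, $\pm\nu$, $0$ and $\mu_4-\mu_j<0$ for $j\le3$. The two positive ones are simple.

- The eigenvector $Z^\nu$ has $\beta_4=1$, $\xi_4=\hat n_4$, and all other entries zero.
- The eigenvector $Z^\Omega$ with $\Psi=1$ satisfies $\zeta=Dm+(\nu/\Omega)\beta_4\hat n_4$ and $\Omega\beta_4=\nu\hat n_4^\top\zeta$. Hence it has $\zeta=\zeta^\Omega$ and $\beta_4>0$.

Write
$$Z=\Xi Z^\nu+\Psi Z^\Omega+Y,$$
with $Y$ in the sum of the other generalized eigenspaces. On that subspace, choose an inner product norm $|\cdot|$ with $\langle Y,JY\rangle\le\frac\nu2|Y|^2$. Let $b_1=-n_5^\top\hat n_4$ and $b_2=n_5^\top\zeta^\Omega$. Both are positive by (D4).

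Consider the cone
$$\Xi>0,\qquad\Psi\le(2b_1/b_2)\,\Xi,\qquad|Y|\le\sqrt\epsilon\,\Xi.\tag{20}$$
In it,
$$\frac{\Xi'}\Xi=\nu+O(\epsilon),\qquad\Psi'=(\Omega+O(\epsilon))\Psi,\qquad\Big(\frac{|Y|}\Xi\Big)'\le-\frac\nu3\frac{|Y|}\Xi+O(\epsilon).\tag{21}$$
So the last bound in (20) cannot be the first to fail. In the cone we also have $c\,\Xi\le\beta_4\le C\Xi$ and $n_4^\top\zeta\ge c\,\Xi$, and
$$\begin{aligned}n_5^\top\zeta&=-b_1\Xi+b_2\Psi+O(\sqrt\epsilon\,\Xi),\\(n_5^\top\zeta)'&=-\nu b_1\Xi+\Omega b_2\Psi+O(\sqrt\epsilon\,\Xi).\end{aligned}\tag{22}$$

### C.5 Proof of Theorem 7

**Step 1: initialization.** Take $v=c_5=\bar v$, $u_5=\hat G_5$ and $W_l=1$ for $l\ge4$. Choose $\alpha_1,\dots,\alpha_4,\beta_4>0$ so that the six ratios in (13) equal $\epsilon_0$. Put
$$u_j=\alpha_j\hat G_j\ \ (j\le3),\qquad u_4=\alpha_4\hat G_4+\beta_4\hat n_4,$$
and determine $\beta_1,\beta_2,\beta_3$ by $z=0$. At this point $(\xi,\beta_4)$ is a positive multiple of the corresponding part of $Z^\nu$. The closed pattern holds by (19) and (D4).

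Let $w_0$ range over a small neighborhood of this point. In the time $s$, the vector $w_\delta/\delta$ obeys the same equations as the NCF flow, with $r=y+O(\delta^L)$ on bounded intervals. By Section C.3, it reaches $z=0$ after a short time, at a nearby point. Restart the clock there.

Under scaling by $\delta$, the quantities $\xi_j$ and $\beta_4$ scale like $\delta$, and $\Psi$ like $\delta^{L+1}$. So at $s=0$ the quantities in (12) and (13) are $O(\epsilon_0)$, the inequalities (20) are strict, and $\Psi/\Xi$ is of exact order $\delta^L$.

**Step 2: alignment.** Let $[0,S)$ be the maximal interval on which the state is $\epsilon$-ordered, has the closed pattern, and satisfies (20). By (21), as $\delta\to0$,
$$S\le\Big(\frac L{\Omega-\nu}+O(\epsilon)\Big)\log\frac1\delta+O(1).\tag{23}$$
By (17) and (D3), $\|v\|\le\delta^c$ on this interval. By (17) and (21), the six ratios in (13) are $O(\epsilon_0e^{-cs})$.

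The contraction in (18) then gives $\|R_j-\hat G_j\|=O(\epsilon_0e^{-cs}+\delta^c)$. By (16),
$$(c_5-v)'=-\langle G_5^r,R_5\rangle(c_5-v)+O\Big(\frac{\alpha_1^2}{\|v\|}\Big),\qquad\hat v'=O\Big(\frac{\|c_5-v\|}{\|v\|}+\frac{\alpha_1^2}{\|v\|^2}\Big).$$
Hence $\|c_5-v\|/\|v\|$ and $\|\hat v'\|$ are $O(\epsilon_0e^{-cs})$. The conservation law gives the same bound for $|W_l/\|v\|-1|$. All quantities in (12) and (13) therefore remain $O(\epsilon_0)$, well below $\epsilon$.

The same argument applies to the NCF flow, with $r\equiv y$, with $\Psi$ replaced by $0$, and with no bound on $\|v\|$. Now (22) shows that $z_5$ stays negative, so the regime lasts for all $s$. The solution is unique, $\|v\|\to\infty$, and $\hat v$ converges to a positive vector $a_2$.

Its direction thus converges to the single-neuron point $w_*$ with $u=\hat x_8$, with $a_1$ the fifth coordinate vector, and with this $a_2$. Sample $8$ is on, and all others are off. The inactive weights enter $\mathcal N$ only at second order, so $\nabla\mathcal N(w_*)=\lambda w_*$. This proves (i).

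For the training flow, $S$ is finite by (23). By (22), $z_5$ would be positive if $\Psi=(2b_1/b_2)\Xi$. So the only condition that can fail at $S$ is $z_5<0$. Therefore $z_5(S)=0$, and at this time
$$\frac\Psi\Xi=\frac{b_1}{b_2}+O(\sqrt\epsilon),\qquad z_5'=\beta_4\Xi\big((\Omega-\nu)b_1+O(\sqrt\epsilon)\big)>0,$$
where the derivative is taken from the left. The first equality and (21) show that $S\to\infty$ as $\delta\to0$.

On bounded $s$-intervals, $w_\delta/\delta$ converges to the unique NCF solution. Together with the exponential bounds above, this shows that $\theta(S)\to w_*$. This proves (ii), with $T_\delta^1$ the time corresponding to $S$.

**Step 3: the switch opens.** We first rule out that a solution remains in $\{z_5\le0\}$ just after $S$. Let $\bar w$ continue the smooth equation of Section C.3 past $S$, with the output of the switch on sample $5$ deleted. Then $z_5(\bar w)>0$ just after $S$.

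Suppose that $z_5(w)\le0$ on an interval starting at $S$. There $w$ solves the same system as $\bar w$, which has the form in Lemma 9, with an extra term $\varkappa\nabla z_5(w)$. The coefficient $\varkappa$ is non-negative and bounded, and it vanishes unless $z_5(w)=0$. When $z_5(w)=0$,
$$\langle\nabla z_5(w),w-\bar w\rangle=-z_5(\bar w)+O(\|w-\bar w\|^2)\le C\|w-\bar w\|^2.$$
Lemma 9 and Grönwall's inequality give $w=\bar w$, a contradiction. Hence $z_5>0$ at times arbitrarily close to $S$.

Start from such a time. By (14), $|\beta_j|=O(\epsilon_0\alpha_j)$ for $j\le4$. Suppose that $z_5>0$, $|\beta_j|\le\epsilon\alpha_j$, and the quantities in (12) are at most $\epsilon$. Only samples $1,2,3$ have negative residuals. So (D1) gives, whatever the other gates of the switch are,
$$c\alpha_j\le\beta_j'\le C\alpha_j,\qquad z_5'=\sum_{j\le4}\big(\beta_j'u_j+\beta_ju_j'\big)^\top x_5\ge(c-O(\epsilon))\sum_{j\le4}\alpha_j^2>0.$$
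The quantities in (12) and the $\log\alpha_j$ have bounded derivatives. The supposed conditions therefore persist for a time $O(\epsilon_0)$, long enough for all $\beta_j$ to become positive. Let $S_1=S+O(\epsilon_0)$ be a time at which they are.

**Step 4: escape.** Follow the solution from $S_1$ until $\|v\|=\epsilon$. By Lemma 8(ii), the quantities
$$\|u_j\|^2-\|c_j\|^2,\qquad v_k^2-\sum_j(c_j)_k^2,\qquad W_l^2-\|v\|^2\tag{24}$$
are $O(\delta^2)$. Hence $\|w\|=O(\epsilon)$ and $r=y+O(\epsilon^L)$.

While all entries of $v$ and the $c_j$ are positive, and each $u_j$ lies in a circular cone of angle $O(\epsilon)$ around $G_j$, all second-layer gates are open. Then, for $j\le5$,
$$u_j'=\langle\hat v,c_j\rangle G_j^r,\qquad c_j'=\langle G_j^r,u_j\rangle\hat v,\qquad v'=\frac1{\|v\|}\sum_j\langle G_j^r,u_j\rangle c_j.$$
The entries of $v$ and the $c_j$ increase, and $G_j^r$ lies in the same convex cone as $u_j$. So these conditions persist.

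Let $U=\langle\hat G_1,u_1\rangle$ and $Q=\langle v,c_1\rangle$. Then
$$(\log UQ)'\ge\big(\|G_1\|-O(\epsilon)\big)\Big(\frac Q{\|v\|U}+\frac{\|v\|U}Q\Big)\ge2\|G_1\|-O(\epsilon).$$
At time $S_1$ the product $UQ$ is at least of order $\delta^3$, and it stays bounded. So $\|v\|$ reaches $\epsilon$ at a time $S_2$ which, by (23), satisfies
$$S_2\le\Big(\frac L{\Omega-\nu}+\frac3{2\|G_1\|}+O(\epsilon)\Big)\log\frac1\delta+O(1).$$

On all of $[0,S_2]$, the norm of $(u_5,c_5)$ has logarithmic derivative at most $\lambda+O(\epsilon)$. It starts at size $O(\delta)$. By (D3), it is $O(\delta^{1/(2L)})$ on $[0,S_2]$ if $\epsilon$ is small. Let $T^2_\delta$ be the time corresponding to $S_2$. Lemma 8(iii) extends the bound to $T_\delta^2+\widetilde T$.

At $T^2_\delta$, (24) gives $\sum_j\|u_j\|^2=\epsilon^2+O(\delta^2)$. Since $u_5\to0$, we have $\|w_z\|\ge\epsilon/2$ for small $\delta$. Using (24) again,
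$$\mathcal N(w)=\Lambda\sum_j\langle v,c_j\rangle\langle G_j,u_j\rangle\ge c\Lambda\sum_kv_k\sum_j(c_j)_k^2-O(\delta)\ge c\,\epsilon^L.$$
Therefore
$$\mathcal L(w)\le\mathcal L(0)-c\,\epsilon^L+O(\epsilon^{2L}).$$
For small $\epsilon$, this proves (iii). ∎
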